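# Limits of Decentralized and Model-Free Federated Learning: Error Amplification in Neighbor-to-Neighbor Distillation

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how accurate decentralized distillation can be when devices use different models. Taya *et al.* proved that consensus-based learning reaches the optimum in a function space, and implemented it as consensus-based multi-hop federated distillation (CMFD). We consider the squared loss with exact expectations. Each of $n$ devices has a model that contains a function within $\delta$ of the ground truth, and local densities are at most $S$ times the global one, where $3\le S\le n$. We show that every protocol that accesses data only through labels and the model outputs of one-hop neighborhoods has worst-case error at least $(\sqrt{R_S}/(425\Delta)-1)\delta$ at every device. Here, $\Delta$ is the maximum degree and $R_S$ is an effective resistance under optimal link weights. The bound holds on every connected network, for two-parameter linear models, and with unlimited time. Conversely, a weighted CMFD objective gives error $O(\sqrt{R_{2S}}\,\delta)$ at all but fewer than $n/(2S)$ devices, and gradient descent minimizes it for linear models. When the skew is unrestricted, the bounds have the same order on all large bounded-degree networks. The optimal factor is then $\Theta(n)$ on a ring and $\Theta(\sqrt{n\log n})$ on a two-dimensional torus.

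## I. Introduction

Phones, vehicles, and sensors collect data that are useful for machine learning but are often too private to upload. Federated learning (FL) trains models while such data stay on the devices [2]. In practice, the devices may have no server, may observe different kinds of inputs, and may run different models.

Taya *et al.* [1] addressed these three conditions together. Their meta-algorithm alternates a gradient step with neighbor averaging in a function space. For convex Lipschitz losses and suitably decaying learning rates, it reaches the optimum. The data skew $S$ and the algebraic connectivity $\lambda_2$ affect only the speed. Its implementation, CMFD, replaces averaging by distillation on public inputs, so each device can choose its own model. The authors leave CMFD without a guarantee, and suggest improving it by reliability weighting or by the alternating direction method of multipliers (ADMM). Two questions arise.

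*Imperfect models:* The meta-algorithm lets a device store any function. Suppose instead that each model only comes within $\delta$ of the ground truth. A centralized learner could still train every model to error $\delta$. Can the guarantee of [1] be extended to CMFD at a cost of $O(\delta)$?

*Better protocols:* If it cannot, would a different loss, aggregation rule, or optimizer remove the loss of accuracy?

We answer both questions in the negative for *local* protocols, which compare the outputs of nearby models but do not pass per-input predictions any farther. Once the models differ, the network determines an error floor that further training cannot remove. For example, on a ring with $S=3$, every model can contain a function uniformly within $O(1/n)$ of a bounded ground truth, while no local protocol can guarantee an error below a fixed constant. Table I compares this result with earlier analyses.

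**Table I. Comparison of analyses**

| | Network | Different models | Algorithms covered | Result |
|---|---|---|---|---|
| [1] | Multi-hop | Not analyzed | Meta-algorithm | Convergence |
| [3] | Multi-hop | Yes | One | Upper bound |
| [4] | Two agents | Yes | Three | Limiting models |
| [5]–[7] | Acyclic | Yes | Fixed fitting rule | Bounds in the depth |
| [8] | Multi-hop | No | All first-order | Bounds on time |
| This paper | Multi-hop | Yes | All local | Bounds on the error floor |

This paper makes three contributions, all for the squared loss with exact expectations and $3\le S\le n$.

1. For every connected network, we construct two tasks that no local protocol can distinguish. They force an error of order $\sqrt{R_S}\,\delta/\Delta$, up to an additive $\delta$ (Theorem 1).
2. We show that a weighted CMFD objective gives error $O(\sqrt{R_{2S}}\,\delta)$ at all but fewer than $n/(2S)$ devices (Theorem 2). With linear models and unrestricted skew, weighted CMFD is therefore order-optimal among one-hop protocols on all large bounded-degree networks.
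3. We evaluate the factor on common topologies. On a ring with fixed $S$, relaying predictions over $r$ hops reduces it to order $n/r$, and a bounded factor requires $r=\Omega(n)$.

Section II reviews earlier work, and Section III defines the problem. Section IV states the bounds, Section V applies them, and Section VI concludes. The proofs are in the appendices.

## II. Related works

*Distillation:* The closest analysis is that of Fang *et al.* [3]. Under kernel and alignment assumptions, they bound the stationarity and disagreement of a gossip distillation algorithm. Their floor includes a multiple of the squared approximation error. Afonin and Karimireddy [4] showed that alternating distillation between two kernel learners loses information, and repaired this with an ensemble. Both works concern specific algorithms. In contrast, we determine how the floor depends on the network for all local protocols, including ensembles. Bistritz *et al.* [11] run consensus on auxiliary soft labels that are stored outside the models. Their scheme relays predictions and is not subject to our lower bound.

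*Limits of learning over networks:* Kearns *et al.* [5] study agents that fit the label from their own features and their predecessors' predictions. Sharper lower bounds appear in [6], [7]. In that setting, all agents see the labels and the fitting rule is fixed. Scaman *et al.* [8] and Carpentiero *et al.* [9] prove limits for whole classes of algorithms, in optimization and decision-making, respectively. Their errors vanish with time, whereas ours do not.

*Covariate shift:* Amortila *et al.* [10] showed that least squares can multiply the squared approximation error by the density ratio. They also showed that a different algorithm avoids this when the approximation is uniform. On a ring, our amplification persists under uniform approximation and a constant density ratio.

*Distributed optimization:* We borrow several tools. Allocating conductances to reduce effective resistance is studied in [12], and the duality between link weights and slowly varying vertex functions follows the pattern of [13]. The view of decentralized gradient descent as descent on a penalized objective appears in [14]. Our lower bound uses Le Cam's two-point method; the new part is the construction of the two tasks.

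## III. Problem statement

Let $G=(\mathcal U,E)$ be a connected graph of $n\ge3$ devices with maximum degree $\Delta$. Let $B_r(i)$ be the set of devices within $r$ hops of $i$, including $i$.

As in [1], device $i$ has an input distribution $\mu_i$ on a space $\mathcal X$. Unlabeled public inputs follow $\mu=\frac1n\sum_i\mu_i$, and the ground truth $f^\star\in L^2(\mu)$ is common to all devices. We write $\nu_i=d\mu_i/d\mu$, so that $\sum_i\nu_i=n$. The norms of $L^2(\mu)$ and $L^2(\mu_i)$ are $\|\cdot\|$ and $\|\cdot\|_{\mu_i}$. Device $i$ has its own real-valued model $f_i(\cdot;w)\in L^2(\mu)$. A *task* consists of the distributions, the ground truth, and the models.

**Assumption 1.** For all $i$, $\nu_i\le S$, where $3\le S\le n$.

This is the measure of skew used in [1]. The value $S=n$ imposes no restriction.

**Assumption 2.** For each $i$, there is a $w$ with $\|f_i(\cdot;w)-f^\star\|\le\delta$.

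We next specify what a protocol can observe. The *response* of model $j$ to an input $x$ is the map $w\mapsto f_j(x;w)$. For a model that is linear in $w$, this is its feature vector. Fix $r\ge1$, and let $O_i(x)$ be the list of responses of the models in $B_r(i)$. The *$r$-local view* of a task consists of the following laws for all $i$:

- the law of $O_i(x)$ when $x\sim\mu$;
- the law of $(O_i(x),f^\star(x))$ when $x\sim\mu_i$.

An *$r$-local protocol* is any rule that receives $G$, $S$, $\delta$, the whole view, and a random seed. It returns measurable maps $\Psi_i$, and device $i$ predicts with $\hat f_i(x)=\Psi_i(O_i(x))$.

With exact expectations, CMFD is 1-local. It remains so under any change of losses, rates, initialization, or output-dependent weights on neighbors. ADMM is also 1-local if its multipliers stay at the device or link where they are formed. The definition further allows a device to run its neighbors' models on private data, to broadcast any resulting statistic, and to consult its neighbors at prediction time.

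Two operations are excluded. A protocol cannot inspect an input except through the models and labels, and it cannot compare distant models on the same input.

If all $\mu_i$ are equal, local training achieves error $\delta$. If all models are equal, minimizing the sum of the local losses over one shared parameter does so too. If $G$ is complete, the view determines the global loss of each model, and $\delta$ is again achievable. The effect studied below therefore needs all three conditions considered in [1].

## IV. Error amplification in multi-hop distillation

### A. Resistance of a network

*Link weights* are numbers $c_{ij}\ge0$ on the edges whose sum is one. Define
$$\mathcal E_c(g)=\sum_{\{i,j\}\in E}c_{ij}(g_i-g_j)^2 .$$
For any $S\ge3$, let $\mathcal G_S$ be the set of $g\in[0,1]^n$ with at least $n/S$ coordinates equal to $0$ and at least $n/S$ equal to $1$. This set is nonempty and compact. Define $R_S$ by
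$$\frac1{R_S}=\max_c\ \min_{g\in\mathcal G_S}\mathcal E_c(g).\tag{1}$$
Thus, $R_S$ is the largest effective resistance between two groups of at least $n/S$ devices, after one unit of conductance has been distributed optimally. It is nondecreasing in $S$ and constant for $S\ge n$.

### B. Lower bound for all local protocols

We call the sets $B_r(i)$ *windows*. For $h\in\mathbb R^n$, define the local variation
$$m_i(h)=\max_{j\in B_{2r}(i)}|h_i-h_j|.$$
Two random vectors $v,v'$ are *locally equivalent*, written $v\sim v'$, if $(v_j-v_l)_{j,l\in W}$ and $(v'_j-v'_l)_{j,l\in W}$ have the same law for every window $W$.

The following lemma shows that a drift across the network can be made to look exactly like small noise.

**Lemma 1.** For every $h\in[0,1]^n$, there are random vectors $\alpha,\beta$ and a random sign $\xi$ such that $\alpha\sim\beta$ and, for all $i$ and all outcomes,
$$|\alpha_i|\le4m_i(h),\qquad|\beta_i-\xi h_i|\le4m_i(h).\tag{2}$$

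*Proof:* See Appendix B.

We use the lemma to give each device two features. The first stays close to the label everywhere. The second agrees with the first on the device's private data, but drifts away from it on other inputs. In every window, the two features are statistically interchangeable. Appendix A illustrates the idea.

**Theorem 1.** Let $3\le S\le n$, $r\ge1$, and $\delta>0$. Let $g$ be a finitely valued random element of $\mathcal G_S$ with $\mathbb E\,m_i(g)^2\le\rho^2$ for all $i$. Then there are two tasks that satisfy Assumptions 1 and 2, use two-parameter linear models, and have the same $r$-local view. For every $r$-local protocol, every seed, and every device $i$, the average of $\|\hat f_i-f^\star\|$ over these tasks is at least
$$\Big(\frac1{300\rho}-1\Big)\delta.\tag{3}$$
For $r=1$, $g$ and $\rho$ can always be chosen so that (3) is at least
$$\Big(\frac{\sqrt{R_S}}{425\,\Delta}-1\Big)\delta.\tag{4}$$

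*Proof:* See Appendix C.

In particular, for each seed, at least half of the devices incur this error in one of the two tasks. Some dependence on $\Delta$ is necessary: the complete graph allows error $\delta$, although $R_n\ge n/2$ on every graph, as shown in Section V.

### C. Weighted CMFD as a matching algorithm

Let $c$ attain the maximum in (1) for $R_{2S}$. For $\boldsymbol f=(f_1,\dots,f_n)$, define
$$J(\boldsymbol f)=\frac1{nS}\sum_i\|f_i-f^\star\|_{\mu_i}^2+\sum_{\{i,j\}\in E}c_{ij}\|f_i-f_j\|^2.\tag{5}$$
Gradient descent on $J$ is the following update, where $\mathcal N_i$ is the set of neighbors of $i$ and the gradient is taken at $w_i^t$:
$$w_i^{t+1}=w_i^t-\eta\nabla_w\Big[\frac{\|f_i(\cdot;w)-f^\star\|_{\mu_i}^2}{nS}+\sum_{j\in\mathcal N_i}c_{ij}\|f_i(\cdot;w)-f_j(\cdot;w_j^t)\|^2\Big].\tag{6}$$
The second term distills from a weighted mean of the neighbors' outputs. Hence, (6) is CMFD with weighted links and with its two gradients evaluated at the same iterate.

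**Theorem 2.** Under Assumption 1, for every $\boldsymbol f\in L^2(\mu)^n$, all but fewer than $n/(2S)$ devices satisfy
$$\|f_i-f^\star\|\le100\sqrt{R_{2S}\,J(\boldsymbol f)}.\tag{7}$$
If Assumption 2 also holds, a 1-local protocol finds parameters with $J\le5\delta^2$, for which the right-hand side is at most $224\sqrt{R_{2S}}\,\delta$. If the models are linear in finitely many parameters, (6) converges to such parameters for every sufficiently small $\eta>0$.

*Proof:* See Appendix D.

For bounded $\Delta$ and large $R_S$, the two theorems determine the order of the median device's error whenever $R_{2S}=O(R_S)$. For $S=n$, we have $R_{2S}=R_S$, and (7) holds at every device.

## V. Evaluation on typical topologies

### A. Comparison of topologies

We first record three estimates. Suppose that two groups of at least $n/S$ devices are $\ell\ge1$ hops apart. Then
$$\ell^2\le R_S\le S\min\Big\{\frac\Delta{\lambda_2},\ 2\,\mathrm{diam}(G)^2\Big\}.\tag{8}$$
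For the left inequality, take $g_i=\min\{1,\mathrm{dist}(i,A)/\ell\}$, where $A$ is one of the groups.

For the right inequality, note that every $g\in\mathcal G_S$ satisfies $\sum_i(g_i-t)^2\ge n/(2S)$ for all $t$. Uniform weights therefore give $\mathcal E_c(g)\ge\lambda_2/(S\Delta)$. Alternatively, take a breadth-first tree with root $o$, and weight each tree edge in proportion to the number of devices below it. These numbers sum to at most $n\,\mathrm{diam}(G)$. The Cauchy–Schwarz inequality along the tree paths gives $\sum_i(g_i-g_o)^2\le n\,\mathrm{diam}(G)^2\mathcal E_c(g)$.

We also have $R_n\ge n/2$, by taking $g$ to be the indicator of a device of least weighted degree.

Consider a torus of fixed dimension $d$ and side $s$. It has $\lambda_2=\Theta(s^{-2})$ and two slabs of at least $n/3$ devices at distance at least $(s-1)/6$. By (8), $R_S=\Theta(s^2)$ for fixed $S$.

For $S=n$, symmetry and concavity show that uniform weights are optimal on the torus. Thus, $R_n$ is $|E|$ times the largest resistance between two vertices under unit conductances. That resistance is $\Theta(s)$ for $d=1$, $\Theta(\log s)$ for $d=2$, and $\Theta(1)$ for $d\ge3$ [15]. Table II follows.

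**Table II. Optimal worst-case error of the median device among 1-local protocols, divided by $\delta$, as $n\to\infty$**

| Topology | Fixed $S\ge3$ | $S=n$ |
|---|---|---|
| Ring | $\Theta(n)$ | $\Theta(n)$ |
| Torus, $d=2$ | $\Theta(\sqrt n)$ | $\Theta(\sqrt{n\log n})$ |
| Torus, fixed $d\ge3$ | $\Theta(n^{1/d})$ | $\Theta(\sqrt n)$ |
| Bounded-degree expander | $O(1)$ | $\Theta(\sqrt n)$ |

The ring shows that the dependence on $\lambda_2$ in the upper bound $O(\sqrt{S\Delta/\lambda_2}\,\delta)$ cannot be improved in general. However, $\lambda_2$ does not determine the floor. A complete binary tree has $\lambda_2=O(1/n)$, as does the two-dimensional torus, but its factor is $O(\log n)$ for fixed $S$ by (8).

### B. Effect of relaying

On a ring, the vector $g$ used for the left inequality of (8), with $\ell\ge(n-1)/6$, has $m_i(g)\le12r/(n-1)$. Theorem 1 thus gives a factor of at least $(n-1)/(3600r)-1$ for $r$-local protocols.

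Conversely, apply Theorem 2 and (8) to the graph that joins devices within $r$ hops. This gives a factor of at most $448\sqrt S\lceil n/(2r)\rceil$ for all but fewer than $n/(2S)$ devices. For fixed $S$, a bounded factor at the median device is therefore possible exactly when $r=\Omega(n)$.

For $r=1$ and $S=3$, the tasks in Appendix C have labels and features in $[0,1/2]$ before rescaling. Each model contains a function within $240/(n-1)$ of $f^\star$ at every input. Nevertheless, the lower bound exceeds $0.03$ for large $n$. This is the example given in Section I.

## VI. Conclusion

For local protocols, the function-space guarantee of [1] does not extend to different imperfect models at a network-independent cost. On bounded-degree networks with unrestricted skew, the approximation error is amplified by the square root of an optimally weighted resistance, and weighted CMFD attains this order for linear models. Reliability weighting and ADMM may accelerate training, but they cannot improve this order while they remain 1-local.

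The results concern worst-case tasks. The constants are not optimized, and the lower bound is vacuous for the network sizes simulated in [1]. For neural networks, (7) certifies accuracy whenever training makes $J$ small, but we do not prove that training does so. The sharp dependence on $\Delta$ and the range $1<S<3$ remain open.

## Appendix A. Toy model of the construction

Place the devices on a line and let $r=1$. For a fair sign $\xi$ and a small $s>0$, compare
$$\alpha_i=\xi s\,(\lfloor i/2\rfloor\bmod2),\qquad\beta_i=\xi s\lfloor i/2\rfloor .$$
In both sequences, three consecutive devices see one jump at the same position, equal to $\pm s$ with equal probability. Thus, $\alpha\sim\beta$. However, $\alpha$ stays within $s$ of zero, while $\beta$ drifts by about $ns/2$.

If each sequence is added to its own uniform point on a circle, a window learns nothing beyond the differences. It cannot tell which sequence is drifting. Appendix B extends this to arbitrary graphs. Appendix C also makes the two sequences agree wherever a label is visible.

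## Appendix B. Proof of Lemma 1

We fold the range of $h$ in half repeatedly, and repair the windows that cross each crease.

For $s\in[0,1]$, let $t_0(s)=s-\frac12$ and $t_{k+1}(s)=|t_k(s)|-2^{-k-2}$. Let $Z_k$ be the set of odd multiples of $2^{-k-1}$ in $[0,1]$. By induction, $t_k$ is continuous and
$$|t_k(s)|=\mathrm{dist}(s,Z_k)\le2^{-k-1}.$$
Put $u_i^k=t_k(h_i)$. Call a window *$k$-cut* if $u^k$ takes both a strictly positive and a strictly negative value on it. Let $U_k$ be the union of the $k$-cut windows, and define, coordinatewise,
$$p^k=u^k\mathbf 1_{U_k},\qquad q^k=|u^k|\mathbf 1_{U_k}.$$
With independent fair signs $\xi,\xi_0,\xi_1,\dots$, set
$$\alpha=\sum_{k\ge0}\xi_kp^k,\qquad\beta=\xi h+\sum_{k\ge0}\xi_kq^k.$$
Both series converge uniformly.

First, we show that
$$\xi u^k+\xi_kq^k\ \sim\ \xi|u^k|+\xi_kp^k.\tag{9}$$
On a $k$-cut window, $p^k=u^k$ and $q^k=|u^k|$, so (9) follows by exchanging $\xi$ and $\xi_k$. On any other window, there is a fixed sign $\kappa$ with $|u^k|=\kappa u^k$ and $p^k=\kappa q^k$. The right-hand side is then $(\kappa\xi)u^k+(\kappa\xi_k)q^k$, which has the law of the left-hand side.

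Local equivalence is preserved by adding the same independent random vector to both sides. Moreover, $h-u^0$ and $|u^k|-u^{k+1}$ are constant vectors. Applying (9) for $k=0,\dots,K-1$ gives
$$\xi h+\sum_{k<K}\xi_kq^k\ \sim\ \xi u^K+\sum_{k<K}\xi_kp^k.$$
Letting $K\to\infty$ proves $\beta\sim\alpha$.

Next, fix $i$ and write $m=m_i(h)$. If $i\in U_k$, then $t_k$ changes sign between two points of $[h_i-m,h_i+m]$. Hence, $Z_k$ meets the open interval $I=(h_i-m,h_i+m)$, and
$$|u_i^k|\le\min\{m,2^{-k-1}\}.$$
If $i\in U_k\cap U_{k'}$ with $k<k'$, then $I$ contains two distinct multiples of $2^{-k'-1}$. Therefore, $2^{-k'-1}<2m$.

List the levels $k$ with $i\in U_k$ in increasing order. The first two contribute at most $m$ each to $\sum_k|p_i^k|$. The later ones contribute at most $m,m/2,m/4,\dots$. Thus, $\sum_k|p_i^k|=\sum_kq_i^k\le4m$, which proves (2). ∎

## Appendix C. Proof of Theorem 1

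Multiplying all labels and features by a constant rescales $\delta$ and the lower bound alike. It therefore suffices to treat $\delta=20\rho/\sqrt S$.

*1) State space.* Let $M=(\mathbb R/\mathbb Z)\times(\mathbb R/2\mathbb Z)$, with its uniform measure. Define $\psi:\mathbb R/2\mathbb Z\to\mathbb R/\mathbb Z$ by
$$\psi(\theta)=\begin{cases}0,&-\frac12\le\theta<\frac12,\\ \theta-\frac12,&\frac12\le\theta<\frac32.\end{cases}$$
As a map between circles, $\psi$ is odd and 1-Lipschitz. Define
$$\sigma(a,\theta)=(a+\psi(\theta),-\theta),\qquad Y_t(a,\theta)=(a,\theta+t),\qquad X_t=\sigma Y_t\sigma .$$
These maps preserve the uniform measure. Also, $\sigma^2$ is the identity and $Y_1=Y_{-1}$. Direct calculation gives
$$X_t(a,\theta)=(a+\psi(\theta)-\psi(\theta-t),\ \theta-t).$$
Let $F(a,\theta)=\mathrm{dist}(a,\mathbb Z)\in[0,\frac12]$. Then
$$F(Y_tz)=F(z),\qquad|F(X_tz)-F(z)|\le|t|.\tag{10}$$
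If $\theta\in[-\frac12,\frac12)$, then $F(\sigma z)=F(z)$. For $z$ uniform on the other half of $M$, the values $F(z)$ and $F(\sigma z)$ are independent and uniform on $[0,\frac12]$. Each has variance $1/48$. Hence, for $z$ uniform on $M$,
$$\mathbb E\,(F(z)-F(\sigma z))^2=\tfrac1{48}.\tag{11}$$

*2) Features and labels.* Draw $g$, and write $m_i=m_i(g)$. Let $h'$ and $h''$ be $5g-1$ and $5g-3$, respectively, clipped to $[0,1]$. Their local variations are at most $5m_i$. Given $g$, draw $(\alpha',\beta')$ and $(\alpha'',\beta'')$ independently from Lemma 1 applied to $h'$ and $h''$.

Independently, draw a uniform $z=(a,\theta)\in M$ and one fair coin. For all $i$, set
$$z_i=\begin{cases}X_{\alpha''_i}Y_{\beta'_i}\,z&\text{on heads},\\ Y_{\beta''_i}X_{\alpha'_i}\,z&\text{on tails}.\end{cases}\tag{12}$$
Call device $i$ *flat* if $m_i\le1/15$. Define
$$f^\star=F(z),\qquad(\phi_i,\tilde\phi_i)=\begin{cases}(F(z_i),F(\sigma z_i))&\text{if $i$ is flat},\\(0,0)&\text{otherwise}.\end{cases}$$
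For every device,
$$|\phi_i-f^\star|\le20m_i.\tag{13}$$
For flat devices, this follows from (2) and (10). For the others, it follows from $f^\star\le\frac12<20m_i$.

Given $g$, each $z_i$ is uniform on $M$. Thus, (11) and Markov's inequality give
$$\mathbb E(\phi_i-\tilde\phi_i)^2=\frac{\Pr(i\text{ is flat})}{48}\ge\frac{1-225\rho^2}{48}.\tag{14}$$

If $h'$ is constant on $B_{2r}(i)$, then (2) forces $\alpha'_i=0$ and $\beta'_i=\pm h'_i$. The same holds for $h''$. Consequently, every flat device satisfies the following.

- (a) If $g_i\le8/15$, then $\alpha''_i=\beta''_i=0$.
- (b) If $g_i\ge7/15$, then $\alpha'_i=0$ and $\beta'_i=\pm1$.
- (c) If $g_i\le1/15$, then $z_i=z$. If $g_i\ge14/15$, then $z_i=Y_1z$.

*3) Data distributions.* Let $\omega$ collect all the random variables above, and let $P$ be its law. The inputs are the values of $\omega$, together with one extra point $*$ at which the label and all features vanish. Let
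$$\mu=\tfrac1SP+\big(1-\tfrac1S\big)\,(\text{unit mass at }*).$$
Let $A(\omega)=\{i:g_i=0\}$ if $\theta\in[-\frac12,\frac12)$, and $A(\omega)=\{i:g_i=1\}$ otherwise. These are the devices that hold the input $\omega$. Set
$$\nu_i(\omega)=\frac{n\,\mathbf 1\{i\in A(\omega)\}}{|A(\omega)|},\qquad\nu_i(*)=\frac{S-\mathbb E_P\nu_i}{S-1}.$$
Since $|A(\omega)|\ge n/S$, we have $\nu_i(\omega)\le S$ and $0\le\nu_i(*)\le3/2$. Moreover, $\int\nu_i\,d\mu=1$, and $\sum_i\nu_i=n$ everywhere. Hence, the measures $d\mu_i=\nu_i\,d\mu$ are probability measures that average to $\mu$ and satisfy Assumption 1.

The first task uses the models $w_1\phi_i+w_2\tilde\phi_i$. The second uses $w_1\tilde\phi_i+w_2\phi_i$. By (13), $\|\phi_i-f^\star\|\le20\rho/\sqrt S=\delta$, so both satisfy Assumption 2.

*4) The public laws agree.* Fix $g$ and a window, and let $W$ be the set of its flat devices. It suffices to show that the law of $(z_j)_{j\in W}$ is invariant under applying $\sigma$ to every coordinate, because this exchanges the two features.

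Suppose that $\alpha\sim\beta$ and that $z$ is uniform and independent of them. The law of $(Y_{v_j}z)_{j\in W}$ depends on a vector $v$ only through its differences on $W$. Also, $\sigma X_{\alpha_j}z=Y_{\alpha_j}\sigma z$, and $\sigma z$ is uniform. Therefore,
$$(\sigma X_{\alpha_j}z)_{j\in W}\overset{d}{=}(Y_{\beta_j}z)_{j\in W}.$$
Since $\sigma^2$ is the identity, the equal mixture of $(X_{\alpha_j}z)_{j\in W}$ and $(Y_{\beta_j}z)_{j\in W}$ is $\sigma$-invariant.

The values of $g$ on $W$ differ by at most $1/15$. Thus, either (a) applies throughout $W$, or (b) does. Under (a), (12) is the mixture above for $(\alpha',\beta')$. Under (b), it equals $X_{\alpha''_j}Y_1z$ on heads and $Y_{\beta''_j}z$ on tails. Because $Y_1z$ is uniform, this is the mixture for $(\alpha'',\beta'')$. Averaging over $g$ proves the claim.

*5) The private laws agree.* Under $\mu_i$, the input is almost surely $*$ or satisfies $i\in A(\omega)$. In the latter case, let $j\in B_r(i)$ be flat, so that $|g_j-g_i|\le1/15$.

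If $g_i=0$, then $\theta\in[-\frac12,\frac12)$ and (c) gives $z_j=z$. If $g_i=1$, then $\theta\in[\frac12,\frac32)$ and (c) gives $z_j=Y_1z$. In both cases, the second coordinate of $z_j$ lies in $[-\frac12,\frac12)$ modulo $2$, so $\phi_j=\tilde\phi_j$. This equality also holds for non-flat devices and at $*$.

Thus, the responses in $B_r(i)$ are the same in both tasks $\mu_i$-almost surely. Together with step 4, this shows that the views coincide.

*6) The error.* For a fixed seed, the protocol returns the same map $\Psi_i$ in both tasks. Let $O_i$ and $\tilde O_i$ be the two lists of responses. By step 4,
$$\|\Psi_i(\tilde O_i)-\phi_i\|=\|\Psi_i(O_i)-\tilde\phi_i\|.$$
The triangle inequality now gives
$$\|\Psi_i(O_i)-f^\star\|+\|\Psi_i(\tilde O_i)-f^\star\|\ge\|\phi_i-\tilde\phi_i\|-2\delta.$$
If $\rho>1/300$, then (3) is negative and there is nothing to prove. Otherwise, (14) gives
$$\tfrac12\|\phi_i-\tilde\phi_i\|\ge\frac{0.072}{\sqrt S}>\frac1{15\sqrt S}=\frac\delta{300\rho}.$$
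This proves (3).

*7) Choice of $g$.* Apply the minimax theorem to the simplex of link weights and the convex hull of the compact set
$$\big\{((g_i-g_j)^2)_{\{i,j\}\in E}:g\in\mathcal G_S\big\}.$$
By (1), there is a finitely valued random $g\in\mathcal G_S$ with $\mathbb E(g_i-g_j)^2\le1/R_S$ on every edge.

For $r=1$, a breadth-first tree of $B_2(i)$ rooted at $i$ has at most $\Delta^2$ edges. The quantity $m_i^2$ is at most twice the sum of the squared differences on these edges. We may therefore take $\rho^2=2\Delta^2/R_S$. Since $300\sqrt2<425$, (4) follows. ∎

## Appendix D. Proof of Theorem 2

Write $R=R_{2S}$, $k=\lceil n/(2S)\rceil$, and $e_i=f_i-f^\star$. Since $3\le S\le n$,
$$k-1<\frac n{2S}\le\frac n6,\qquad k\le\frac nS.$$
For $v\in\mathbb R^n$, let $v^-$ and $v^+$ be its $k$th smallest and $k$th largest coordinates. If $v^+>v^-$, clipping $v$ to $[v^-,v^+]$ and mapping this interval affinely onto $[0,1]$ gives an element of $\mathcal G_{2S}$. Hence,
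$$v^+-v^-\le\sqrt{R\,\mathcal E_c(v)}.\tag{15}$$
The indicator of the $k$ devices of least weighted degree belongs to $\mathcal G_{2S}$ and has energy at most $2k/n$. Hence, $S\le2R$.

Let $J_1$ and $J_2$ be the two terms of (5), and fix any $\Lambda>0$ with $\Lambda^2\ge R(J_1+J_2)$.

*1) Most devices are accurate on each input.* Let $D(x)=\frac1n\sum_i\nu_i(x)e_i(x)^2$. The weights $\nu_i(x)/n$ sum to one and are at most $S/n$. By Markov's inequality, the devices with $e_i(x)^2\le2D(x)$ carry weight at least $1/2$. There are therefore at least $k$ of them.

Apply (15) to $(|e_i(x)|)_i$. All but at most $k-1$ devices satisfy
$$|e_i(x)|\le T(x):=\sqrt{2D(x)}+\sqrt{R\,\mathcal E_c(e(x))}.\tag{16}$$
Since $\int D\,d\mu=SJ_1\le2RJ_1$,
$$\|T\|\le2\sqrt{RJ_1}+\sqrt{RJ_2}\le\sqrt5\,\Lambda.$$
The exceptional devices in (16) depend on $x$. The next two steps remove this dependence.

*2) Many models are close to one model.* Let $v$ be a centered Gaussian vector with covariances $\langle e_i,e_j\rangle$. Then $\mathbb E\,\mathcal E_c(v)=J_2$. With probability at least $8/9$, the right-hand side of (15) is at most $3\Lambda$. On that event, more than $2n/3$ coordinates lie in an interval of length $3\Lambda$. For independent uniform indices $i,j$, it follows that
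$$\Pr(|v_i-v_j|\le3\Lambda)\ge\frac89\cdot\frac49=\frac{32}{81}.$$
For a fixed pair with $\|e_i-e_j\|>40\Lambda$, this probability is at most $6/(40\sqrt{2\pi})<0.06$. Since $32/81-0.06>1/3$, more than a third of the ordered pairs satisfy $\|e_i-e_j\|\le40\Lambda$.

Thus, there are a device $o$ and a set $C$ with $|C|\ge n/3$ such that $\|e_j-e_o\|\le40\Lambda$ for all $j\in C$.

*3) These models are accurate.* At each input, (16) holds for at least half of $C$. Therefore,
$$\big(|e_o(x)|-T(x)\big)_+^2\le\frac2{|C|}\sum_{j\in C}|e_o(x)-e_j(x)|^2.$$
Integration gives $\|e_o\|\le(\sqrt5+40\sqrt2)\Lambda\le59\Lambda$. Hence, $\|e_j\|\le99\Lambda$ for all $j\in C$, and $|C|\ge k$.

The vector $(\|e_i\|)_i$ has energy at most $J_2$. Applying (15) to it shows that all but at most $k-1$ devices satisfy $\|e_i\|\le100\Lambda$. Letting $\Lambda$ decrease to $\sqrt{RJ}$ proves (7).

*4) Attaining a small objective.* The functions in Assumption 2 have $J_1\le\delta^2$, because $\nu_i\le S$. They also have $J_2\le4\delta^2$, because the link weights sum to one. The 1-local view determines $J$ as a function of the parameters, so a 1-local protocol can select parameters with $J\le5\delta^2$. Note that $100\sqrt5<224$.

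For models that are linear in finitely many parameters, $J$ is a nonnegative convex quadratic. Gradient descent with a sufficiently small constant step converges to a minimizer of such a function. ∎
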